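\documentclass[11pt,fleqn]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\begin{center}\Large\bf
Bulk universality in measure for multiple orthogonal polynomial
ensembles of AT systems
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the multiple orthogonal polynomial ensemble of an arbitrary fixed system of continuous weights on an open interval that is an AT system for all multi-indices. Along any sequence of multi-indices for which the mean density converges vaguely, the rescaled correlation functions converge to those of the sine process, locally in $L^1$ with respect to the base point and the rescaled variables. The same holds for the mixed type ensemble of two fixed AT systems, provided that no mass escapes to the ends of the interval. Both results follow from a theorem on biorthogonal ensembles of two $n$-dimensional Chebyshev spaces in a $C^2$ external field. Apart from a condition that controls growth, it requires only that every derivative of every function in the two spaces has at most $n+o(n)$ sign changes. With $(1+\eps)n$ sign changes the theorem is false.
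\end{abstract}

\section{Introduction}

In the late nineties, Pastur and Shcherbina \cite{PS} and Deift et al.\ \cite{DKMVZ} showed that the sine kernel describes the bulk of a wide class of orthogonal polynomial ensembles. Later work of Lubinsky \cite{Lu1} and Levin and Lubinsky \cite{LL} made it clear that very little is needed from the weight. For any compactly supported measure, universality holds in measure on the set where the density is positive \cite{Lu2}, and even almost everywhere there \cite{ELS}. These general results depend on the symmetry of the Christoffel-Darboux kernel.

For multiple orthogonal polynomials the kernel is not symmetric. Daems and Kuijlaars \cite{DK} studied the polynomials of mixed type, which belong to two vectors of weights $(w_{1,1},\ldots,w_{1,p})$ and $(w_{2,1},\ldots,w_{2,q})$. The case $q=1$ gives the ordinary multiple orthogonal polynomials. They expressed the kernel through a Riemann-Hilbert problem of size $p+q$, and predicted the sine kernel in the bulk for the Gaussian weights that describe non-intersecting Brownian motions. The Riemann-Hilbert problem has been analyzed for particular weights, see for example \cite{BK,DKV,DeK}. Other local limit theorems use explicit formulas \cite{CZ,Man} or the dynamics of the Brownian paths \cite{AH,Hu}.

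The classical general setting for multiple orthogonality on one interval is that of an AT system \cite{NS}. This means that for every multi-index the functions $x^kw_j$, $0\le k<n_j$, form a Chebyshev system. All Nikishin systems have this property \cite{FL}. Kuijlaars \cite{Kui} observed that every AT system defines a determinantal point process. At this level of generality one has no equilibrium problem, differential equation or integral formula. The asymptotic results we are aware of concern the global scale and assume bounds on recurrence coefficients \cite{Har,SVA}.

In this paper we show that the AT property implies bulk universality. Take a fixed AT system of continuous weights on an open interval $I$, and any sequence of multi-indices for which $\frac1nK_n(x,x)\,dx$ has a vague limit. Every sequence has such a subsequence. We prove that the limit has a locally bounded density $\rho$, and that
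\begin{align}\label{intro}
\det\left(\frac1nK_n\Big(x+\frac{t_i}n,x+\frac{t_j}n\Big)\right)_{i,j=1}^m
\to\det\left(\frac{\sin\pi\rho(x)(t_i-t_j)}{\pi(t_i-t_j)}\right)_{i,j=1}^m
\end{align}
locally in $L^1(dx\,dt_1\cdots dt_m)$, for every $m$. For the mixed type ensemble of two fixed AT systems we prove the same when $\int_I\rho=1$. The precise statement, which also allows varying weights, is in section 7.

The proof uses one consequence of the AT property. After division by the first weight, all derivatives of a linear form with $n$ coefficients have at most $n$ sign changes. We therefore work with general biorthogonal ensembles that have this property. They are defined in section 2. P\'olya and Wiener \cite{PW} proved that a periodic function whose derivatives have a bounded number of sign changes is a trigonometric polynomial, and Schaeffer \cite{Sch} proved analyticity in the case of an interval. In section 3 we give quantitative local versions of these theorems. They say that a function with $n-1$ real zeros grows in the imaginary direction no faster than those zeros require. Section 4 contains a priori bounds. In section 5 we deduce that in most microscopic windows the ensemble, conditioned on the particles outside, is close to an orthogonal polynomial ensemble. Conditioning of this kind is familiar from \cite{BEY,KM}. It restores the symmetry of the kernel, and in section 6 we prove the main theorem by an extremal argument of the type used in \cite{Ber,Lu2}.

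The convergence in (\ref{intro}) is in the mean over $x$. We do not prove it at each individual point, and we say nothing about edges or cusps. Table \ref{tab} summarizes the cases that are covered.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|p{5.3cm}|p{4.4cm}|l|}\hline
Ensemble & Further hypotheses & Result\\\hline\hline
Ordinary type, any fixed AT system & none & Corollary \ref{cor}\\\hline
Mixed type, any two fixed AT systems & no mass escapes to the ends of $I$ & Corollary \ref{cor}\\\hline
Biorthogonal, at most $n+o(n)$ sign changes in all derivatives & $C^2$ external field and condition (A4) & Theorem \ref{main}\\\hline
\end{tabular}
\end{center}
\caption{Cases in which (\ref{intro}) holds along sequences with a vaguely convergent mean density.}\label{tab}
\end{table}

\section{Chebyshev ensembles}

\subsection{Definitions and assumptions}

Let $I$ be an open interval, possibly unbounded. The integer $n$ tends to infinity through some infinite set, and constants $C$ do not depend on $n$. We write $J\Subset J'$ if $J$ is a compact interval in the interior of $J'$. We put $\|f\|_J=\max_J|f|$, and $D(x,r)$ is the open disk with center $x$ and radius $r$.

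An $n$-dimensional space $F$ of real continuous functions on $I$ is a Chebyshev space if its non-zero elements have at most $n-1$ zeros. For a basis $f_1,\ldots,f_n$, the quotient of $\det(f_j(x_k))$ by the Vandermonde determinant then has constant sign. For a set $Z$ of $n-1$ points there is a non-zero $f_Z\in F$, unique up to a factor, that vanishes on $Z$, and $f_Z(x)/\prod_{a\in Z}(x-a)$ has constant sign.

\begin{definition}
A sequence of $n$-dimensional Chebyshev spaces $F_n\subset C^\infty(I)$ has \textbf{minimal oscillation} if there are integers $n^*=n+o(n)$ such that $f^{(k)}$ has at most $n^*$ sign changes in $I$, for every $f\in F_n$ and every $k\ge0$.
\end{definition}

We may suppose that $n\le n^*\le 2n$. Two Chebyshev spaces $F=F_n$ and $G=G_n$ and a weight $w=w_n$ define the biorthogonal ensemble \cite{Bor} with probability density
\begin{align}\label{ens}
\frac1{Z_n}\det(f_j(x_k))_{j,k=1}^n\det(g_j(x_k))_{j,k=1}^n\prod_{k=1}^nw(x_k)
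\end{align}
on $I^n$. Its correlation functions are $r_m=\det(K_n(x_i,x_j))_{i,j=1}^m$, where $K_n(x,y)=w(y)\sum_jf_j(x)g_j(y)$ if the bases are biorthogonal with respect to $w$. We write $X=\{x_1,\ldots,x_n\}$, and $N_A$ for the number of particles in $A$. Throughout sections 2--6 we assume the following.

\begin{enumerate}
\item[(A1)] Both $F_n$ and $G_n$ have minimal oscillation.
\item[(A2)] $w_n=\omega e^{-nV_n}$, where $\omega$ is a fixed positive continuous function, $V_n\in C^2(I)$, and $V_n'$, $V_n''$ are bounded on compact sets uniformly in $n$. The products $fgw_n$ with $f\in F_n$, $g\in G_n$ are integrable.
\item[(A3)] $\frac1nK_n(x,x)\,dx$ converges vaguely on $I$ to a measure $\mu$.
\item[(A4)] At least one of the following two conditions holds.
\begin{enumerate}
\item[(a)] For every $J\Subset I$ there is $C$ such that, for every set $Z$ of $n-1$ points, the function $h(x)=g_Z(x)/\prod_{a\in Z}(x-a)$, with $g_Z\in G_n$, satisfies $\max_J|h|\le e^{Cn}\min_J|h|$.
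\item[(b)] There are integers $d_n\le n$ with $\liminf d_n/n>1-\mu(I)$ such that each of $F_n$ and $G_n$ has a basis that starts with $1,x,\ldots,x^{d_n-1}$ and all of whose initial segments span Chebyshev spaces.
\end{enumerate}
\end{enumerate}

Condition (A3) always holds along a subsequence. Condition (A4a) involves only one of the two spaces, and it is trivial if $G_n$ consists of the polynomials of degree less than $n$. We use (A4) only in Lemma \ref{apriori}.

\subsection{Two properties of Chebyshev spaces}

\begin{lemma}\label{ratio}
Let $f$ and $g$ be linearly independent elements of an $n$-dimensional Chebyshev space that vanish on a set $Z$ of $n-2$ points. Put $R=g/f$ outside $Z$.
\begin{enumerate}
\item[\rm(a)] If $f(y)/\prod_{z\in Z}(y-z)$ is non-zero and of one sign outside $Z$, then $R$ is monotone.
\item[\rm(b)] If $f$ has a further zero $a$, then $R$ is a monotone function of $1/(y-a)$. In particular, for $\alpha<a<\beta$,
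\begin{align}\label{outside}
|R(y)|\le\max(|R(\alpha)|,|R(\beta)|),\qquad y\in I\setminus(\alpha,\beta).
\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
The expression $f(y)g(y')-f(y')g(y)$ is a non-zero constant times the determinant of a basis at the points $Z,y,y'$. Up to a fixed sign, it has the sign of $(y'-y)\prod_{z\in Z}(y-z)(y'-z)$. Hence $R(y')-R(y)$ has, up to a fixed sign, the sign of $y'-y$ in case (a), and that of $(y'-y)/((y-a)(y'-a))$ in case (b).
\end{proof}

Our functions will turn out to be analytic. The singularities of $R$ on $Z$ are then removable, by monotonicity.

\begin{lemma}\label{count}
For every interval $A$, the variable $N_A$ is distributed as a sum of at most $n$ independent variables with values in $\{0,1,2\}$. In particular
\[
\E e^{N_A}\le e^{4\E N_A},\qquad \mathbb P(|N_A-\E N_A|>\eps n)\le2e^{-\eps^2n/2}.
\]
\end{lemma}
\begin{proof}
Let $\chi=1+(z-1)1_A$. Then $\E z^{N_A}$ is a constant times $\det(\int f_jg_k\chi w)$. Suppose that it vanishes for some $z$ with $\Re z>0$. Then there is a non-zero $f\in F+iF$ such that $f\chi w$ is orthogonal to $G$.

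For almost every $\theta$, the function $\Re(e^{i\theta}f\chi)$ has at least $n$ sign changes. Otherwise some non-zero $g\in G$ would have weakly the same sign everywhere, which contradicts orthogonality. (To find $g$, prescribe zeros at the sign changes, let the remaining zeros tend to an end of $I$, and take a normalized limit.)

On the other hand, $\Re(e^{i\theta}f)$ has at most $n-1$ zeros for almost every $\theta$. Multiplying $f$ by a constant on a subinterval does not change the average over $\theta$ of the number of zeros. An endpoint of $A$ where $f\ne0$ gives an additional sign change for a fraction $|\arg z|/\pi<1/2$ of all $\theta$. So the average number of sign changes is less than $n$, a contradiction.

Thus all zeros of $\E z^{N_A}$ satisfy $\Re z\le0$, and this polynomial is a product of linear and quadratic factors with non-negative coefficients. The two bounds follow from $e^y\le1+4y$ on $[0,2]$ and from Hoeffding's inequality.
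\end{proof}

\subsection{Subharmonic functions}

Convergence of subharmonic functions always means convergence in $L^1_{loc}$. The Riesz measure of $u$ is $\frac1{2\pi}\Delta u$. We use the following facts, see \cite[\S3.2]{H1} and \cite[\S16.1]{H2}.
\begin{enumerate}
\item[(S1)] A sequence of subharmonic functions on a domain that is locally uniformly bounded above either tends to $-\infty$ locally uniformly, or has a subsequence converging to a subharmonic function.
\item[(S2)] If $u_n\to u$, then the Riesz measures converge vaguely, and $u_n\to u$ in $L^1$ on every compact segment or circle. Moreover $\limsup\max_K(u_n-\varphi)\le\max_K(u-\varphi)$ for compact $K$ and continuous $\varphi$.
\item[(S3)] (Ahlfors-Heins) Let $v\not\equiv-\infty$ be subharmonic in $\C$ with $v(\bar z)=v(z)\le C|\Im z|$, and let $\sigma\ge0$ be the least such constant $C$. Then $v(Rz)/R\to\sigma|\Im z|$ as $R\to\infty$.
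\end{enumerate}
From (S1) and (S2) one gets the following by compactness.
\begin{enumerate}
\item[(S4)] Let $f$ be holomorphic in a given domain, with $|f|\le e^{Cn}|f(x)|$ for some $x$ in a given compact subset. Then the mean of $\log|f|$ over a given compact segment is at least $\log|f(x)|-C'n$.
\end{enumerate}
The limit of $(u(x_0+\delta z)-u(x_0))/\delta$ as $\delta\downarrow0$, if it exists, is called the \textbf{tangent} of $u$ at $x_0$.

\begin{lemma}\label{tangent}
Let $u(z)=u(\bar z)$ be subharmonic near a real interval, with Riesz measure $\nu$. For almost every $x_0$ in the interval, $|\Im\zeta|/|\zeta-x_0|^2$ is $\nu$-integrable near $x_0$, and $u$ has a tangent $\xi\Re z+\sigma|\Im z|$ at $x_0$, where $\sigma=\pi\lim_{r\to0}\nu(D(x_0,r))/(2r)$.
\end{lemma}
\begin{proof}
After subtracting a harmonic function, $u$ is the logarithmic potential $\int\log|z-\zeta|\,d\nu(\zeta)$ of a finite symmetric measure with compact support. The integrability follows from Fubini's theorem. By the differentiation theorem for measures, for almost every $x_0$ we have $\nu(D(x_0,r))\le Cr$, and the measures $\nu_\delta(E)=\nu(x_0+\delta E)/\delta$ tend vaguely to $\frac\sigma\pi dx$ on $\R$. Also
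\[
\xi=\lim_{r\to0}\int_{|\zeta-x_0|>r}\frac{d\nu(\zeta)}{x_0-\zeta}
\]
exists for almost every real $x_0$, as it does for any finite measure in the plane \cite{MM}. It is real by symmetry. The rescaled function equals $\int\log|1-z/\zeta|\,d\nu_\delta(\zeta)$. For $R>2|z|$, the part with $|\zeta|>R$ is $\xi\Re z+o(1)+O(|z|^2/R)$. The other part converges to $\frac\sigma\pi\int_{-R}^R\log|1-z/t|\,dt=\sigma|\Im z|+O(|z|^2/R)$. Now let $R\to\infty$.
\end{proof}

\section{Sign changes of the derivatives}

In this section $F_n$ is any sequence of spaces of minimal oscillation.

\subsection{Analytic continuation}

The first lemma is a form of Schaeffer's theorem \cite{Sch} with a bound that is exponential in $n$.

\begin{lemma}\label{cont}
There are absolute constants $c_0\in(0,1)$ and $C_0$ such that, if $[x-r,x+r]\subset I$, every $f\in F_n$ extends holomorphically to $D(x,c_0r)$ and satisfies $|f|\le e^{C_0n}\|f\|_{[x-r,x+r]}$ there.
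\end{lemma}
\begin{proof}
We may take $x=0$, $r=1$ and $\|f\|_{[-1,1]}=1$. Fix $l\ge0$ and put $m=n^*+1$, $k=l+m+1$. The polynomial
\[
\chi(x)=(1-x^2)^k\sum_{j<k}\binom{k-1+j}{j}x^{2j}
\]
is non-negative on $[-1,1]$, equals $1+O(x^{2k})$ at $0$, and is bounded by $C^k$ on $D(0,2)$. Choose $z_1,\ldots,z_d\in[-1,1]$, with $d\le n^*$, such that $f^{(k)}P_d$ has constant sign on $[-1,1]$, where $P_j=\prod_{i\le j}(x-z_i)$. Integration by parts and Cauchy's estimate give
\[
\Big|\int_{-1}^1f^{(k)}\chi P_j\Big|\le C^kk!\quad(0\le j\le d),\qquad\mbox{and so}\quad\int_{-1}^1|f^{(k)}\chi P_d|\le C^kk!.
\]
The divided differences of $\psi(x)=\max(x,0)^m$ of order at most $n^*$ are bounded by $2^m$ on $[-1,1]$. Newton's formula
\[
\psi=\sum_{j<d}\psi[z_1,\ldots,z_{j+1}]P_j+\psi[z_1,\ldots,z_d,x]P_d
\]
therefore gives $|\int_0^1f^{(k)}\chi x^m|\le C^kk!$. Integrate this by parts $k$ times. The only boundary term is $\pm m!f^{(l)}(0)$, and the remaining integral is at most $C^kk!$. Hence $|f^{(l)}(0)|\le C^kk!/m!\le (4C)^k\,l!$. The corresponding bound holds at every point of $I$. So $f$ is real analytic, and summing its Taylor series proves the lemma.
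\end{proof}

\begin{lemma}\label{nik}
Let $J\Subset J'\Subset I$. For $f\in F_n$ and a polynomial $p$ of degree at most $n$ we have $\|f\|_J\|p\|_J\le e^{Cn}\int_{J'}|fp|$.
\end{lemma}
\begin{proof}
Let $d$ be the distance to $\partial J'$, and let $x\in J'$ maximize $d^{n+1}|f|$. With $r=d(x)/2$ we have $|f|\le2^{n+1}|f(x)|$ on $[x-r,x+r]$. Let $B$ be the interval of length $c_0r$ centered at $x$. By Lemma \ref{cont} and (S4), after scaling, the mean of $\log|f|$ over $B$ is at least $\log|f(x)|-Cn$. Looking at each linear factor, one sees that the mean of $\log|p|$ is at least $\log\|p\|_J+n\log|B|-Cn$. By Jensen's inequality,
\[
\int_B|fp|\ge e^{-Cn}d(x)^{n+1}|f(x)|\,\|p\|_J\ge e^{-C'n}\|f\|_J\|p\|_J. \qedhere
\]
\end{proof}

\subsection{Growth in the imaginary direction}

The next lemma is our local counterpart of the P\'olya-Wiener theorem. Its second half follows the classical proof of the Sturm-Hurwitz theorem, see \cite{EN}, in which a function is tested against another one with the same sign changes.

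\begin{lemma}\label{pw}
Let $N\to\infty$, and let $g=g_N$ be holomorphic in disks that exhaust $\C$ and real on $\R$. Suppose that
\[
\tfrac1N\log|g|\to u_0(z)=\xi\Re z+\sigma|\Im z|,\qquad\sigma>0.
\]
Then there are integers $k=N+o(N)$ such that the counting measure of the sign changes of $g^{(k)}$, divided by $N$, tends vaguely to $\frac\sigma\pi dx$.
\end{lemma}
\begin{proof}
The function $u_0$ has Lipschitz constant $\Lambda=|\xi+i\sigma|$. By (S2) and Cauchy's estimate with radius $k/(N\Lambda)$,
\begin{align}\label{cauchy}
|g^{(k)}(z)|\le(N\Lambda)^ke^{Nu_0(z)+o(N)},
\end{align}
uniformly for $0\le k\le8N$ and bounded $z$.

Choose $z_N\to i+(\xi+i\sigma)/\Lambda^2$ with $\frac1N\log|g(z_N)|\to u_0(i)+1$, and expand $g(z_N)$ in the Taylor series at $i$. The terms with $k>8N$ are negligible, by Cauchy's estimate with radius $e^2/\Lambda$. For the other terms we have (\ref{cauchy}), and $N^k/k!\ge e^{N-o(N)}$ only if $k=N+o(N)$. So for some $k=N+o(N)$ there is equality in (\ref{cauchy}) at $z=i$. By (S1), (S2), the maximum principle in the upper half plane, and symmetry,
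\begin{align}\label{gk}
\tfrac1N\log\big|(N\Lambda)^{-k}g^{(k)}\big|\to u_0.
\end{align}
Any vague limit $\beta$ of the normalized counting measures of the sign changes thus satisfies $\beta\le\frac\sigma\pi dx$. Let $x_1$ be a Lebesgue point of its density, with value $\tau$. We have to show that $\pi\tau\ge\sigma$.

Let $r,\theta>0$ be small and $B=[x_1-r,x_1+r]$. Let $P$ be the monic polynomial with simple zeros at the sign changes of $g^{(k)}$ in $B$, and put
\[
\psi(z)=e^{-N\xi z}P(z)\big(r^2-(z-x_1)^2\big)^{\lceil\sigma rN\rceil}.
\]
Then $\frac1N\log|\psi|\to U_r-\xi\Re z$, where
\[
U_r(z)=\int_B\log|z-t|\,d\beta(t)+\sigma r\log|r^2-(z-x_1)^2|.
\]
With $j=\lfloor\theta rN\rfloor$, integration by parts gives
\[
\int_B|g^{(k)}\psi|=\Big|\int_Bg^{(k-j)}\psi^{(j)}\Big|.
\]
The left-hand side is at least $(N\Lambda)^k\exp(N\max_BU_r-o(N))$, by (\ref{gk}), (S2) and Jensen's inequality on small subintervals. On the right we use (\ref{cauchy}) for $g^{(k-j)}$, and Cauchy's estimate with radius $s=\theta r/\Lambda$ for $\psi^{(j)}$. Since $j!s^{-j}=(N\Lambda)^je^{-j+o(N)}$, we get
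\[
\max_BU_r+\theta r\le\max_{x\in B,\ |\zeta|=s}\big(U_r(x+\zeta)-\xi\Re\zeta\big).
\]
Divide by $r$ and let $r\to0$. The rescaled densities of $\beta$ tend to $\tau$ in $L^2[-1,1]$, so their potentials converge locally uniformly. Hence
\[
\max_{[-1,1]}U_0+\theta\le\max_{|x|\le1,\ |\zeta|=\theta/\Lambda}\big(U_0(x+\zeta)-\xi\Re\zeta\big),
\]
where $U_0(z)=\tau\int_{-1}^1\log|z-t|\,dt+\sigma\log|1-z^2|$. As $\tau<\sigma$, this function is even and strictly concave on $(-1,1)$. So the maximizing points $x$ tend to $0$ as $\theta\to0$. Near $0$ we have $U_0(z)\le U_0(0)+\pi\tau|\Im z|+C|\Im z|^2$. It follows that $\theta\le\theta|\xi+i\pi\tau|/\Lambda+O(\theta^2)$, and so $\pi\tau\ge\sigma$.
\end{proof}

\begin{proposition}\label{type}
Let $f_n\in F_n$ be non-zero with $n-1$ zeros, whose counting measures, divided by $n$, tend vaguely to $\rho\,dx$. Suppose that $\frac1n\log|f_n|\to v$ near a Lebesgue point $x_0$ of $\rho$. If
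\[
(v(x_0+\delta z)-v(x_0))/\delta\to\xi\Re z+\sigma|\Im z|
\]
along some sequence $\delta\to0$, then $\sigma\le\pi\rho(x_0)$.
\end{proposition}
\begin{proof}
Assume $\sigma>0$. Put $N=n\delta_n$ and $g(z)=e^{-nv(x_0)}f_n(x_0+\delta_nz)$. If $\delta_n\to0$ slowly enough along the given sequence, then Lemma \ref{pw} applies to $g$, we have $n^*-n=o(N)$, and for each integer $R$ the number $M$ of zeros of $f_n$ in $B=[x_0-R\delta_n,x_0+R\delta_n]$ is $2R\rho(x_0)N+o(N)$.

The other $n-1-M$ zeros are sign changes. By Rolle's theorem on the two components of $I\setminus B$, the function $f_n^{(k)}$ has at least $n-1-M-2k$ sign changes there. So it has at most $M+2k+o(N)$ sign changes in $B$. Lemma \ref{pw} gives $2R\sigma/\pi\le2R\rho(x_0)+2$, and we let $R\to\infty$.
\end{proof}

\section{The Lagrange functions}

Given $X$, let $\ell_i^F\in F$ and $\ell_i^G\in G$ be the functions that equal $1$ at $x_i$ and vanish at the other particles. Their product is non-negative. Moving $x_i$ to $y$ multiplies the density (\ref{ens}) by $\ell_i^F(y)\ell_i^G(y)w(y)/w(x_i)$. Hence, for $\varphi\ge0$,
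\begin{align}\label{swap}
\E\sum_i\int\varphi(x_i,y)\,\ell_i^F(y)\ell_i^G(y)\frac{w(y)}{w(x_i)}\,dy=\iint\varphi(x,y)K_n(y,y)\,dx\,dy.
\end{align}

\begin{lemma}\label{apriori}
Let $J_1\Subset I$. There are a symmetric domain $\Omega\supset J_1$ with $\Omega\cap\R\subset I$ and a constant $C$ such that, with probability $1-O(n^{-2})$, every $x_i\in J_1$ satisfies
\begin{align}\label{adm}
\int_I\ell_i^F\ell_i^Gw\le n^3w(x_i),\qquad|\ell_i^F|+|\ell_i^G|\le e^{Cn}\ \mbox{ on }\Omega.
\end{align}
\end{lemma}
\begin{proof}
The first bound follows from (\ref{swap}) and Markov's inequality. Take $J_1\Subset J_2\Subset J_3\Subset I$. By (A2) we then have $\int_{J_3}\ell_i^F\ell_i^G\le e^{Cn}$. It suffices to prove
\begin{align}\label{prod}
\|\ell_i^F\|_{J_2}\|\ell_i^G\|_{J_2}\le e^{Cn},
\end{align}
because both factors are at least $1$ and Lemma \ref{cont} applies.

Under (A4a), $\ell_i^G$ agrees on $J_3$ with a polynomial of degree $n-1$ up to a factor $e^{O(n)}$. So (\ref{prod}) follows from Lemma \ref{nik}.

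Now assume (A4b). We may have enlarged $J_1=[a,b]$ at the start so that, by Lemma \ref{count}, fewer than $d_n$ particles lie outside $J_1$, except with exponentially small probability. Let $B_-$ and $B_+$ be the closures of the left and right components of $J_2\setminus J_1$. Let $z_1,\ldots,z_d$ be the particles to the right of $b$ and $p=\prod_{j\le d}(x-z_j)$. Denote the other zeros of $\ell_i^F$ by $z_{d+1},\ldots,z_{n-1}$. Let $q_j\ne0$ lie in the span of the first $j+1$ basis functions and vanish at $z_1,\ldots,z_j$. We can take $q_d=p$ and $q_{n-1}=\ell_i^F$, up to factors. By Lemma \ref{ratio}(a), each $q_{j+1}/q_j$ is monotone, and it vanishes at $z_{j+1}$. Hence $|\ell_i^F/p|$ is non-decreasing to the right of the last particle $x_r$ in $J_1$. The same holds for $\ell_i^G$.

For polynomials of degree at most $n$, the supremum norms and $L^2$ norms on any fixed intervals are comparable up to $e^{Cn}$. Using the integral over the part of $J_3$ to the right of $J_2$, and arguing in the same way on the left, we find
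\begin{align}\label{collar}
\|\ell_i^F\|_{B_+}\|\ell_i^G\|_{B_+}\le e^{Cn},\qquad\|\ell_i^F\|_{B_-}\|\ell_i^G\|_{B_-}\le e^{Cn}.
\end{align}
We also need the following consequence of Lemma \ref{cont} and (S4), valid for $f\in F\cup G$, a fixed $J'\Subset J_2$, and any fixed interval $B\subset J_2$:
\begin{align}\label{spread}
\|f\|_{J_2}\le e^{Cn}\|f\|_{J'}\quad\mbox{implies}\quad\|f\|_{J_2}\le e^{C'n}\|f\|_B.
\end{align}
In particular $\|f\|_{J_2}\le e^{Cn}\|f\|_{B_-\cup B_+}$ for every such $f$, whether or not its maximum is attained in $J_1$.

First take $i=r$. On $B_+$, both $|\ell_r^F|$ and $|\ell_r^G|$ are at least $|p/p(x_r)|$. So their norms on $B_+$ are at least $e^{-Cn}$, and by (\ref{collar}) at most $e^{Cn}$. One of the two functions, say $\ell_r^F$, is also at most $e^{Cn}$ on $B_-$, and hence on $J_2$. Since $\ell_r^F(x_r)=1$, (\ref{spread}) gives $\|\ell_r^F\|_{B_-}\ge e^{-Cn}$. Then $\ell_r^G$ too is at most $e^{Cn}$ on $B_-$, and hence on $J_2$.

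For $i\ne r$, use (\ref{spread}) to choose points $\alpha$ and $\beta$ in the middle thirds of $B_-$ and $B_+$ where $|\ell_r^F|\ge e^{-Cn}$. Applying (\ref{outside}) to $\ell_i^F/\ell_r^F$ gives $\|\ell_i^F\|_{J_2}\le e^{Cn}\|\ell_i^F\|_{[\alpha,\beta]}$. By (\ref{spread}) we get $\|\ell_i^F\|_{J_2}\le e^{Cn}\|\ell_i^F\|_{B_+}$. The same holds for $G$, and (\ref{prod}) follows from (\ref{collar}).
\end{proof}

For $x_i\in J_1$ and a constant $c_1\ge\sup_n\|V_n''\|_{J_1}$, we define
\begin{align*}
\Psi_i(z)&=\ell_i^F(z)\ell_i^G(z)\exp\big(-nV_n'(x_i)(z-x_i)-nc_1(z-x_i)^2\big),\\
M_i(x)&=\int_{J_1}\frac{n\Psi_i(y)\,dy}{1+n^2(y-x)^2},\qquad
b_n(x)=\int_I\frac{K_n(y,y)\,dy}{1+n^2(y-x)^2}.
\end{align*}
The function $\Psi_i$ is holomorphic in $\Omega$, and $0\le\Psi_i\le C\ell_i^F\ell_i^Gw/w(x_i)$ on $J_1$. So (\ref{swap}) gives
\begin{align}\label{EM}
\E\sum_{x_i\in A}M_i(x)\le Cn|A|\,b_n(x),\qquad A\subset J_1.
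\end{align}

\begin{lemma}\label{two}
Suppose that $\overline{D(x_0,\delta)}\subset\Omega$, $[x_0-\delta,x_0+\delta]\subset J_1$, and $|\Psi_i(z)|\le e^{n(\gamma|\Im z|+\eps\delta)}$ for $|z-x_0|=\delta$, where $\gamma,\eps\ge0$. If $x\in\R$, $s\in\C$ and $D(x+s/n,1/n)\subset D(x_0,\delta/2)$, then, with an absolute constant $C$,
\[
|\Psi_i(x+s/n)|\le C(1+M_i(x))(1+|s|^2)\,e^{(\gamma+C\eps)(|\Im s|+1)}.
\]
\end{lemma}
\begin{proof}
Let $z=x+s/n$ with $\Im s>0$. In the upper half disk, the harmonic measure of the arc at $z$ is at most $C\Im z/\delta$. On the diameter it is dominated by the Poisson measure of the half plane. Apply this to $\log|\Psi_i|-n\gamma\Im z$. By Jensen's inequality and the bound $\Im s/|t-s|^2\le4(1+|s|^2)/((1+t^2)\Im s)$ for real $t$, we get
\[
\log|\Psi_i(z)|\le(\gamma+C\eps)|\Im s|+\log\frac{C(1+M_i(x))(1+|s|^2)}{|\Im s|}.
\]
By symmetry this also holds for $\Im s<0$. Now average over a circle of radius $1$ in $s$.
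\end{proof}

\begin{lemma}\label{dens}
The functions $b_n$ are uniformly bounded on every $J\Subset I$. In particular $\mu=\rho\,dx$ with $\rho$ locally bounded.
\end{lemma}
\begin{proof}
Take $J\Subset J_0\Subset J_1\Subset I$, $x\in J_0$ and $A=[x-1/n,x+1/n]$. If (\ref{adm}) holds and $x_i\in A$, then Lemma \ref{two}, with $\gamma=0$ and fixed $\delta$ and $\eps$, gives $|\Psi_i|\le C(1+M_i(x))$ on $|z-x_i|=4/n$. We have $\Psi_i(x_i)=1$, and $\Psi_i$ vanishes to order at least two at the other particles in $A$. By Jensen's formula, $4^{N_A-1}\le C(1+M_i(x))$. Thus $N_A\le C_\theta+\theta\sum_{x_i\in A}M_i(x)$ for every $\theta>0$. By (\ref{EM}) and Lemma \ref{apriori}, the function $a_n(x)=\E N_A$ satisfies $a_n\le C_\theta+C\theta b_n$ on $J_0$.

Put $P(t)=n/(1+n^2t^2)$. Then $b_n\le CP*a_n$ and $P*b_n\le Cb_n$. Since $\int a_n=2$, the complement of $J_0$ contributes $O(1/n)$ to $P*a_n$ on $J$. Therefore $b_n\le C_\theta+C\theta b_n$ on $J$, and we take $\theta$ small.
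\end{proof}

\section{The conditional ensemble}

Fix $J\Subset J_1\Subset I$ and $L\ge1$. For $x\in J$ we consider the window $W=[x-L/n,x+L/n]$, and write $s_j=n(x_j-x)$. For $\eta\in\R$ and $x_i\in W$, put
\begin{align}\label{phi}
\phi_i(s)=e^{\eta(s-s_i)}\prod_{j\ne i}\frac{s-s_j}{s_i-s_j}.
\end{align}

\begin{definition}
The point $x$ is \textbf{regular} for $X$ if $N_W=0$, or $N_W>L^2$, or there is $\eta\in\R$ with the following two properties.
\begin{enumerate}
\item[(R1)] Given the particles outside $W$, the conditional density of the rescaled particles in $[-L,L]$ lies between $e^{-1/L}$ and $e^{1/L}$ times the probability density proportional to $(\det\phi_i(t_j))^2$.
\item[(R2)] $|\phi_i(s)|^2\le C_1L^2(1+M_i(x))e^{2\pi\rho(x)|\Im s|}$ for $x_i\in W$ and complex $|s|\le2L$.
\end{enumerate}
Here $C_1$ is a large constant that depends only on $\sup_J\rho$.
\end{definition}

\begin{proposition}\label{reg}
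Let $X_n$ be a deterministic sequence of configurations that satisfy {\rm(\ref{adm})} and whose empirical measures tend vaguely to $\rho\,dx$. Then the Lebesgue measure of the set $E_n$ of points $x\in J$ that are not regular for $X_n$ tends to $0$.
\end{proposition}
\begin{proof}
Suppose not. Along a subsequence, $1_{E_n}$ converges weakly to a non-zero function $\chi$. We shall find points $y_n\in E_n$ that are regular for large $n$. Everything that we do for $F$ is done at the same time for $G$.

\medskip\noindent\emph{Step 1: the point $x_0$.}
Choose a particle $x_*\in J_1$ and put $Z_0=X\setminus\{x_*\}$. For a set $Z$ of $n-1$ points let
\[
\Pi_Z(z)=\prod_{a\in Z}\frac{z-a}{1+|a|},\qquad h_Z=f_Z/\Pi_Z,
\]
with the sign chosen so that $h_Z\ge0$ on $I$. We normalize $|f_{Z_0}(x_*)|=1$ and write $h_n=h_{Z_0}$. By (\ref{adm}) and (S1) we may assume that $x_*$ converges, and that in $\Omega$
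\[
\tfrac1n\log|\Pi_{Z_0}|\to U,\qquad\tfrac1n\log|h_n|\to u.
\]
The Riesz measure of $U$ in $\Omega$ is $\rho\,dx$. The limit $U$ is unchanged if we move a bounded number of points of $Z_0$ within $J_1$. Let $\nu_n$ be the zero counting measure of $h_n$ divided by $n$, and let $\nu$ be the Riesz measure of $u$.

Choose an interior point $x_0$ of $J$, different from $\lim x_*$, that is a Lebesgue point of $\rho$ and $\chi$ with $\chi(x_0)>0$, and at which Lemma \ref{tangent} holds for $U$ and $u$. The tangent of $U$ has $\sigma=\pi\rho(x_0)$. By Proposition \ref{type}, applied to $f_{Z_0}$, the tangent of $u$ must have $\sigma=0$. So it equals $\xi\Re z$, and
\[
\nu(D(x_0,\delta))=o(\delta),\qquad\eps(\delta):=\int_{|\zeta-x_0|\le\delta}\frac{|\Im\zeta|}{|\zeta-x_0|^2}\,d\nu(\zeta)\to0\quad\mbox{as }\delta\to0.
\]
Fix $r_0$ so small that $\overline{D(x_0,2r_0)}$ lies in $\Omega$, meets $\R$ inside $J$, and does not contain $\lim x_*$.

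\medskip\noindent\emph{Step 2: the points $y_n$.}
Let $B_n=[x_0-\delta_n,x_0+\delta_n]$. By (S2) we can let $\delta_n\to0$ so slowly that the following hold. First, $n\delta_n^2\to\infty$, $|E_n\cap B_n|\ge\chi(x_0)\delta_n$ and $\nu_n(D(x_0,2\delta_n))=o(\delta_n)$. Second, the means of $|\rho-\rho(x_0)|$ and $|\frac1n\log h_n-u(x_0)|$ over $B_n$ tend to $0$. Third, for each fixed $\delta\le r_0$,
\[
\limsup_{n\to\infty}\int_{2\delta_n\le|\zeta-x_0|\le\delta}\frac{|\Im\zeta|}{|\zeta-x_0|^2}\,d\nu_n\le\eps(\delta).
\]
We can then choose $y_n\in E_n\cap B_n$ such that
\begin{align}
&\rho(y_n)\to\rho(x_0),\qquad\tfrac1n\log h_n(y_n)\to u(x_0),\label{y1}\\
&\sup_{0<r\le\delta_n}\nu_n(D(y_n,r))/r\to0,\label{y2}\\
&\limsup_{n\to\infty}\int_{D(x_0,\delta)}\frac{|\Im\zeta|}{|\zeta-y_n|^2}\,d\nu_n\le4\eps(\delta)\qquad\mbox{for each fixed }\delta\le r_0.\label{y3}
\end{align}
Indeed, each requirement excludes only a set of measure $o(\delta_n)$. For (\ref{y1}) this is Markov's inequality. For (\ref{y2}) it is the weak type Hardy-Littlewood inequality, applied to the projection on $\R$ of $\nu_n$ restricted to $D(x_0,2\delta_n)$. In (\ref{y3}), the contribution of that disk has integral at most $\pi\nu_n(D(x_0,2\delta_n))$ with respect to $y_n$, and outside that disk $|\zeta-y_n|\ge|\zeta-x_0|/2$.

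Each zero has mass at least $1/n$. So (\ref{y2}) shows that for every $R$ and large $n$ the function $h_n$ has no zero in $D(y_n,R/n)$. For bounded $s$, the second derivative of $\log h_n(y_n+s/n)$ is thus at most
\[
\frac Cn+\frac Cn\int_{D(x_0,r_0)}\frac{d\nu_n(\zeta)}{|\zeta-y_n|^2}=o(1)+O\Big(\frac1{n\delta_n^2}\Big)
\]
in absolute value, by the Riesz decomposition and (\ref{y2}). Hence there are real $\xi_n$ with
\begin{align}\label{expo}
h_n(y_n+s/n)=h_n(y_n)e^{\xi_ns+o(1)}
\end{align}
locally uniformly for $s\in\C$. Taking $s=\pm1$ and using (\ref{y1}) and (S2), we see that $\xi_n=o(n)$.

From now on $W$ is the window at $y_n$, and $W'$ is the concentric interval of twice its length. Since $y_n\in E_n$, we have $1\le N_W\le L^2$.

\medskip\noindent\emph{Step 3: a Liouville property.}
Let $Z$ be obtained from $Z_0$ by moving a bounded number of points within $J_1$. Suppose that $Q_n=h_Z/h_n$ satisfies
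\begin{align}\label{Q}
\|Q_n\|_{W'}\to1,\qquad Q_n(y)\le C(1+n|y-y_n|)\quad\mbox{for real }|y-x_0|\le r_0.
\end{align}
We claim that $Q_n(y_n+s/n)\to1$ locally uniformly in $\C$, and that every limit $\tilde u$ of $\frac1n\log|h_Z|$ near $x_0$ has tangent $\xi\Re z$ at $x_0$.

By (\ref{Q}) and Lemma \ref{cont}, $|f_Z|\le e^{Cn}$ on $D(x_0,c_0r_0)$. As $\frac1n\log|\Pi_Z|$ is bounded in $L^1$ there, $\frac1n\log|h_Z|$ is locally bounded above. By (\ref{y1}), (\ref{expo}) and (\ref{Q}), it converges along a subsequence to some $\tilde u$ with $\tilde u(x_0)\ge u(x_0)$.

Let $\delta\le r_1=c_0r_0/2$ and let $D_\delta^+$ be the upper half of $D(x_0,\delta)$. Apply the Poisson-Jensen formula in $D_\delta^+$ to $Q_n(z)/(n(z-y_n)+i)$, which is bounded on the diameter. For $z\in D_{\delta/2}^+$ it gives
\begin{align}\label{PJ}
\log|Q_n(z)|\le{}&\log\big(C(1+n|z-y_n|)\big)+n\int_{D_\delta^+}\Gamma(z,\zeta)\,d\nu_n(\zeta)\nonumber\\
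&+C\frac{\Im z}\delta\int_0^\pi\log^+|Q_n(x_0+\delta e^{i\theta})|\,d\theta.
\end{align}
Here $C$ does not depend on $\delta$, and
\[
\Gamma(z,\zeta)=\log\Big|\frac{z-\bar\zeta}{z-\zeta}\Big|\le\frac{2\Im z\,\Im\zeta}{|z-\zeta|^2}.
\]
First take $\delta=r_1$, divide by $n$ and let $n\to\infty$. Almost everywhere in $D^+_{r_1/2}$ we get
\[
\tilde u(z)\le u(z)+\int_{D_{r_0}^+}\Gamma(z,\zeta)\,d\nu(\zeta)+C\Im z.
\]
Now consider $\tilde u_\delta(z)=(\tilde u(x_0+\delta z)-u(x_0))/\delta$ for $|z|\le R$. In the rescaled integral, the disk $D(x_0,2R\delta)$ has mass $o(\delta)$ and contributes $o(1)$ in $L^1$. The rest contributes at most $8\eps(r_0)|\Im z|$. So $\tilde u_\delta$ lies below a function that converges in $L^1_{loc}$ to $\xi\Re z+C|\Im z|$. It follows that the $\tilde u_\delta$ are locally bounded above, so that $\tilde u(x_0)=u(x_0)$. It also follows that every limit $u^*$ of $\tilde u_\delta$ as $\delta\to0$ satisfies
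\[
u^*(0)\ge0,\qquad u^*(z)\le\xi\Re z+\sigma|\Im z|
\]
for some least constant $\sigma$. The set of these limits is closed and invariant under $u^*\mapsto u^*(Rz)/R$. By (S3) it contains $\xi\Re z+\sigma|\Im z|$. Proposition \ref{type}, applied to $f_Z$ with $v=\tilde u+U$, shows that $\sigma=0$. By the maximum principle $u^*=\xi\Re z$. This proves the claim about the tangent.

Since $u$ and $\tilde u$ have the same value and the same tangent at $x_0$, (S2) gives
\[
\lim_{n\to\infty}\frac1n\int_0^\pi\log^+|Q_n(x_0+\delta e^{i\theta})|\,d\theta=\int_0^\pi(\tilde u-u)^+(x_0+\delta e^{i\theta})\,d\theta=o(\delta).
\]
Insert this and (\ref{y3}) in (\ref{PJ}), with $z=y_n+s/n$, and recall that $h_n$ has no zeros at distance $O(1/n)$ from $y_n$. We find that the functions $Q_n(y_n+s/n)$ form a normal family. Letting $\delta\to0$, we see that every limit is an entire function bounded by $C(1+|s|)$. It is non-negative on $\R$ and therefore constant. By (\ref{Q}) the constant is $1$.

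\medskip\noindent\emph{Step 4: property {\rm(R1)}.}
Let $Z$ consist of the particles outside $W$ and any $N_W-1$ distinct points of $W$. We can go from $Z_0$ to $Z$ in at most $L^2$ moves, each of which replaces a point $a\in W$ by a point $b$. In the first move $b=x_*$, and in the later moves $b\in W$.

Let $P$ be the factor by which a move multiplies $h$, normalized by $\|P\|_{W'}=1$. This is possible because, by induction, the previous function $h$ has no zeros in $W'$. Apply (\ref{outside}) to $P(y)(y-b)/(y-a)$. For $y\notin W'$ it gives
\[
P(y)\le\frac{|y-a|}{|y-b|}\,\max_{y'\in\partial W'}\frac{|y'-b|}{|y'-a|}.
\]
For the first move this is at most $C(1+n|y-y_n|)$ when $|y-x_0|\le r_0$. For the later moves it is at most $9$. So Step 3 applies after each move, by induction. The sequence of sets $Z$ was arbitrary, and therefore (\ref{expo}) holds for $h_Z$, with the same $\xi_n$ and uniformly in $Z$.

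The quotient of $\det(f_j(x_k))$ by the Vandermonde determinant is, as a function of one variable, a multiple of $h_Z$, where $Z$ is the set of the other variables. Change the particles in $W$ one at a time. We find that, as a function of their rescaled positions $t_j$, this quotient is a constant times $\exp(\xi_n\sum t_j+o(1))$. By (A2), $w(y_n+t/n)=w(y_n)\exp(-V_n'(y_n)t+o(1))$. So (R1) holds for large $n$, with
\[
2\eta=\xi_n^F+\xi_n^G-V_n'(y_n).
\]
With this $\eta$ we also have, for $x_i\in W$ and locally uniformly in $\C$,
\begin{align}\label{square}
\Psi_i(y_n+s/n)=\phi_i(s)^2e^{o(1)}.
\end{align}

\medskip\noindent\emph{Step 5: property {\rm(R2)}.}
Choose any $x_i\in W$ for each $n$. Since $\Psi_i(x_i)=1$, every subsequence has a further subsequence along which $\frac1n\log|\Psi_i|\to v$ with $v(x_0)\ge0$. Near $x_0$, the function $v$ is the sum of $\tilde u^F+\tilde u^G+2U$ and the real part of a real quadratic polynomial. Here $\tilde u^F$ and $\tilde u^G$ belong to $Z=X\setminus\{x_i\}$. By Step 3, $v$ has a tangent $\xi'\Re z+2\pi\rho(x_0)|\Im z|$ at $x_0$. The first bound in (\ref{adm}) and (S2) give $v\le0$ almost everywhere on $J$. Hence $v(x_0)=0$ and $\xi'=0$.

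Using (S2) twice, we find $\delta>0$ such that Lemma \ref{two} applies for large $n$ with $\gamma=2\pi\rho(x_0)$ and $\eps=1/L$. Together with (\ref{y1}) and (\ref{square}) this gives (R2). Thus $y_n$ is regular for large $n$, which contradicts $y_n\in E_n$.
\end{proof}

\section{The sine kernel}

Put $S_\rho(t)=\sin(\pi\rho t)/(\pi t)$, so that $S_\rho(0)=\int S_\rho^2=\rho$. In the next lemma $\rho$ is a number in a fixed bounded subset of $[0,\infty)$.

\begin{lemma}\label{ext}
Let $s_1,\ldots,s_N\in[-L,L]$ with $N\le L^2$. Let $\phi_1,\ldots,\phi_N$ be real entire functions with $\phi_i(s_j)=\delta_{ij}$ and $|\phi_i(s)|\le L^3e^{\pi\rho|\Im s|}$ for $|s|\le2L$. Then the kernel $\mathcal K$ of the orthogonal projection of $L^2[-L,L]$ onto their span satisfies
\[
\mathcal K(s,s)+\int_{-L}^L|\mathcal K(t,s)-S_\rho(t-s)|^2\,dt\le\rho+CL^{-1/8},\qquad s\in[-L/2,L/2].
\]
\end{lemma}
\begin{proof}
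Let $\phi$ be in the span, with norm $1$ in $L^2[-L,L]$, and put $A=\max_j|\phi(s_j)|$. Then $|\phi(z)|\le AL^5e^{\pi\rho|\Im z|}$ for $|z|\le2L$, so that $|\phi'|\le CAL^5$ on $[-L,L]$. This forces $A^2\le CL^5$. Hence $|\phi(z)|\le CL^8e^{\pi\rho|\Im z|}$.

Put $\tilde S(t)=e^{-t^2/L}S_{\rho'}(t)$ with $\rho'=\rho+L^{-1/4}$. In $\int_{-L}^L\phi(t)\tilde S(t-s)\,dt$, split the sine into two exponentials. Move the two integrals to the upper and lower halves of the boundary of $[-L,L]\times[-\sqrt L,\sqrt L]$. The residue at $s$ gives $\phi(s)$, and the remaining integrals are $O(L^9e^{-\pi L^{1/4}})$. Also $\|\tilde S-S_\rho\|_2\le CL^{-1/8}$. So for all $\phi$ in the span,
\[
\Big|\phi(s)-\int_{-L}^L\phi(t)S_\rho(t-s)\,dt\Big|\le CL^{-1/8}\|\phi\|_2.
\]
Take $\phi=\mathcal K(\cdot,s)$, for which $\phi(s)=\|\phi\|_2^2=\mathcal K(s,s)$. We first get $\|\phi\|_2\le C$. Expanding the square then gives $\|\phi-S_\rho(\cdot-s)\|_2^2\le\rho-\mathcal K(s,s)+CL^{-1/8}$.
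\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Assume {\rm(A1)--(A4)}. Then $\mu=\rho\,dx$ with $\rho$ locally bounded, and $\frac1nK_n(x,x)\to\rho(x)$ in $L^1_{loc}(I)$. For every $J\Subset I$, $m\ge1$ and $T>0$,
\begin{align}\label{limit}
\int_J\int_{[-T,T]^m}\Big|\frac1{n^m}r_m\Big(x+\frac{t_1}n,\ldots,x+\frac{t_m}n\Big)-\det\big(S_{\rho(x)}(t_i-t_j)\big)\Big|\,dt\,dx\to0.
\end{align}
\end{theorem}
\begin{proof}
The first assertion is Lemma \ref{dens}. Let $L\ge4T$ be large. In this proof the constants do not depend on $L$, and $n$ is large in terms of $L$.

Put all the ensembles on one probability space. By Lemmas \ref{count} and \ref{apriori} and the Borel-Cantelli lemma, the hypotheses of Proposition \ref{reg} hold almost surely for large $n$. Let $\mathcal B_x$ be the event that $x$ is not regular, or $N_W>L^2$, or $M_i(x)>L^2$ for some $x_i\in W$. By Lemma \ref{dens} and (\ref{EM}), each of the last two alternatives has probability at most $C/L$. Therefore
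\begin{align}\label{bad}
\limsup_{n\to\infty}\int_J\mathbb P(\mathcal B_x)\,dx\le C/L.
\end{align}

Let $r_m^W$ be the correlation functions of the rescaled particles in $W$, conditioned on those outside. Let $\mathcal D$ be the set of $t\in[-L/2,L/2]^m$ with $|t_i-t_j|\le2T$ for all $i,j$. With a large constant $C_2$, put
\begin{align*}
Y_x&=\frac1L\int_{\mathcal D}\big|r_m^W(t)-\det\big(S_{\rho(x)}(t_i-t_j)\big)\big|\,dt,\\
\Delta_x&=\rho(x)+C_2L^{-1/8}-\frac1L\int_{-L/2}^{L/2}r_1^W(s)\,ds.
\end{align*}
Outside $\mathcal B_x$, Lemma \ref{ext} applies because of (R2). By (R1), $r_m^W$ equals $\det(\mathcal K(t_i,t_j))$ up to a factor between $e^{-1/L}$ and $e^{1/L}$. (If $N_W=0$, take $\mathcal K=0$.) Hence $\Delta_x\ge L^{-1/8}$, and
\[
\frac1L\int_{-L/2}^{L/2}\Big(|\mathcal K(s,s)-\rho(x)|+\int_{-L}^L|\mathcal K(t,s)-S_{\rho(x)}(t-s)|^2\,dt\Big)ds\le C\Delta_x.
\]
On $\mathcal D$ the entries of both determinants are bounded. Comparing them entry by entry and using the Cauchy-Schwarz inequality, we obtain $Y_x\le C\sqrt{\Delta_x}$ outside $\mathcal B_x$.

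To handle $\mathcal B_x$, cover $\mathcal D$ by $O(L)$ cubes $A^m$, where the intervals $A$ have length $2T+1$. By Lemmas \ref{count} and \ref{dens}, each moment of the number of rescaled particles in such an interval is bounded. So $\E Y_x^2\le C$ and $\E\Delta_x^2\le C$. It follows that
\[
\E Y_x\le C\Big(\E\Delta_x+C\sqrt{\mathbb P(\mathcal B_x)}\Big)^{1/2}+C\sqrt{\mathbb P(\mathcal B_x)}.
\]
By (A3), $\int_J\E\Delta_x\,dx\to C_2|J|L^{-1/8}$. Let $\Phi_n(x,t)$ denote the integrand in (\ref{limit}). The expectation of $r_m^W$ is the rescaled function $n^{-m}r_m$, so (\ref{bad}) gives
\[
\limsup_{n\to\infty}\frac1L\int_J\int_{\mathcal D}\Phi_n\,dt\,dx\le\limsup_{n\to\infty}\int_J\E Y_x\,dx\le CL^{-1/16}.
\]

Finally, for $|\tau|\le L/4$ and $t\in[-T,T]^m$ we have $t+(\tau,\ldots,\tau)\in\mathcal D$ and
\[
\Phi_n(x+\tau/n,t)\le\Phi_n(x,t+(\tau,\ldots,\tau))+C|\rho(x+\tau/n)-\rho(x)|.
\]
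Integrate over $x$ and $t$, and average over $\tau$. Translation is continuous in $L^1$. So for any $J'\Subset J$ the upper limit of $\int_{J'}\int_{[-T,T]^m}\Phi_n$ is at most $CL^{-1/16}$. As $L$ and $J$ are arbitrary, this proves (\ref{limit}). The case $m=1$ gives the convergence of $\frac1nK_n(x,x)$.
\end{proof}

\begin{remark}
The bound $n+o(n)$ in (A1) cannot be replaced by $(1+\eps)n$ for any $\eps>0$. Let $I=(0,2\pi)$, $w=1$ and $n=lM$, with $l$ and $M$ odd and $l$ fixed. Let $G_n$ be the trigonometric polynomials of degree at most $(n-1)/2$, and let $F_n=(2+\cos Mx)G_n$. All derivatives have at most $(1+2/l)n$ sign changes. Condition (A4a) holds, since $g_Z$ is a product of factors $\sin((x-a)/2)$.

The ensemble is that of the orthogonal polynomials on the circle with weight $2+\cos Mx$. Exponentials $e^{ijx}$ in different residue classes modulo $M$ are orthogonal for this weight. So $K_n(x,x)=M\kappa(Mx)$, where $\kappa$ is a fixed non-zero trigonometric polynomial divisible by $2+\cos x$. As $\kappa$ is not constant, $\frac1nK_n(x,x)$ converges vaguely to $1/(2\pi)$, but not in $L^1_{loc}$.
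\end{remark}

\section{Multiple orthogonal polynomials of mixed type}

Positive continuous weights $w_1,\ldots,w_p$ on $I$ are an \textbf{AT system} if, for every multi-index $\vec n$, the functions $x^kw_j$ with $0\le k<n_j$ span a Chebyshev space $F_{\vec n}$ of dimension $|\vec n|=n_1+\cdots+n_p$.

\begin{lemma}\label{AT}
For an AT system, every $f\in F_{\vec n}/w_1$ is $C^\infty$, and each of its derivatives has at most $|\vec n|$ sign changes.
\end{lemma}
\begin{proof}
For $j\ge2$, the functions $1,x,\ldots,x^{k-1},w_j/w_1$ form a Chebyshev system. So the divided differences of $w_j/w_1$ of order $k$ have constant sign. A continuous function with this property is $C^{k-2}$, see \cite{BW}. Hence $w_j/w_1\in C^\infty(I)$.

Fix $k$. Let $u_1,u_2,\ldots$ list first the powers $x^i$ with $i<\max(k,n_1)$, and then the functions $x^iw_j/w_1$ with $j\ge2$ and $i<n_j$, ordered by $j$ and then by $i$. Every initial segment is a Chebyshev system. We change signs so that their determinants at increasing points are positive.

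For points $t_1<t_2<\cdots$ consider the matrix of divided differences $u_{k+i}[t_j,\ldots,t_{j+k}]$. It has at most $|\vec n|$ rows. By triangular column operations, the minor formed by its first $l$ rows and $l$ consecutive columns is a positive multiple of a determinant of $u_1,\ldots,u_{k+l}$. So these minors are positive for every $l$. Fekete's lemma \cite[Chapter 2]{Kar} says that then the minors formed by the first $l$ rows and any $l$ columns are positive. A linear combination of the rows therefore has fewer than $|\vec n|$ sign changes. The sequence $f[t_j,\ldots,t_{j+k}]$ is such a combination. If $f^{(k)}$ alternated in sign at $|\vec n|+1$ points, we could place $k+1$ of the $t_j$ close to each of them and get a contradiction.
\end{proof}

Now let $\vec w_1=(w_{1,1},\ldots,w_{1,p})$ and $\vec w_2=(w_{2,1},\ldots,w_{2,q})$ be AT systems on $I$ such that all products $w_{1,j}w_{2,k}$ have finite moments. For multi-indices with $|\vec n|=|\vec m|=n$, let $F_{\vec n}$ and $G_{\vec m}$ be the two spaces of linear forms. The Christoffel-Darboux kernel of \cite{DK} is $\sum_j\varphi_j(x)\psi_j(y)$, for biorthogonal bases of these spaces. Up to a conjugation that does not change the correlation functions, it is the kernel $K_n$ of (\ref{ens}) with
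\[
F=F_{\vec n}/w_{1,1},\qquad G=G_{\vec m}/w_{2,1},\qquad w=w_{1,1}w_{2,1}.
\]

\begin{corollary}\label{cor}
Suppose that $\frac1nK_n(x,x)\,dx\to\mu$ vaguely on $I$. Then the conclusions of Theorem {\rm\ref{main}} hold in each of the following cases.
\begin{enumerate}
\item[\rm(a)] The two AT systems do not depend on $n$, and $q=1$ or $\mu(I)=1$.
\item[\rm(b)] The two AT systems, and the numbers $p$ and $q$, may depend on $n$, the product $w_{1,1}w_{2,1}$ satisfies {\rm(A2)}, and $q=1$ or $\liminf\min(n_1,m_1)/n>1-\mu(I)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Lemma \ref{AT} gives (A1). If $q=1$, then $G$ is a space of polynomials and (A4a) holds. The other condition in (b) gives (A4b) with $d_n=\min(n_1,m_1)$. This proves (b).

In case (a), condition (A2) holds with $V_n=0$ for any numbering of the weights. After splitting the sequence into finitely many subsequences and renumbering, we have $n_1\ge n/p$ and $m_1\ge n/q$. So (b) applies.
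\end{proof}

\begin{remark}
In part (b), only the one product $w_{1,1}w_{2,1}$ is subject to a quantitative condition. The other weights may vary with $n$ in any way that preserves the AT property and the existence of moments.
\end{remark}

\section{Non-intersecting Brownian motions and other examples}

Consider the model of \cite[Section 6]{DK}, with $n$ non-intersecting Brownian paths of variance $1/n$ per unit time. Of these, $n_j$ start at $a_j$ and $m_j$ end at $b_j$. At a fixed time $t\in(0,1)$ their positions have density (\ref{ens}), where $w(x)=\exp(-nx^2/(2t(1-t)))$ and
\[
F=\operatorname{span}\{x^ke^{na_jx/t}:k<n_j\},\qquad G=\operatorname{span}\{x^ke^{nb_jx/(1-t)}:k<m_j\}.
\]
These are Chebyshev spaces that are invariant under differentiation, so (A1) holds. By the Harish-Chandra-Itzykson-Zuber formula, the function $h$ in (A4a) is a multiple of an average of exponentials $e^{nbx/(1-t)}$ with $\min b_j\le b\le\max b_j$. So (A4a) holds as soon as the endpoints $b_j$ stay bounded. Along every sequence satisfying (A3), Theorem \ref{main} then gives the sine kernel limit predicted in \cite{DK}, in the sense of (\ref{limit}). Here $p$ and $q$ are arbitrary and may grow with $n$.

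Theorem \ref{main} also applies to spaces that are not given as AT systems. Let $G$ be the polynomials of degree less than $n$, so that (A4a) holds. For $F$ we can take the Laplace transforms $\int e^{xy}\varphi(y)\,dy$, where $\varphi$ runs through an $n$-dimensional space of continuous functions that decay faster than any exponential and have at most $n-1$ sign changes. Differentiation replaces $\varphi$ by $y^k\varphi$, which has at most $n$ sign changes. The transform has no more real zeros than the function has sign changes \cite{Kar}, so (A1) holds. This covers the eigenvalues of one matrix in the Hermitian two-matrix model, when its own potential satisfies (A2) and the other potential is continuous and grows fast enough.

On $I=(0,\infty)$ we can take for $F$ the span of any $n$ distinct real powers of $x$. Then (A1) follows from Descartes' rule of signs. This covers the Muttalib-Borodin ensembles \cite{Bor} for every exponent $\theta>0$ and every weight that satisfies (A2).

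\begin{thebibliography}{99}\small
\bibitem{AH} A. Aggarwal and J. Huang, Local statistics and concentration for non-intersecting Brownian bridges with smooth boundary data, arXiv:2308.04318.
\bibitem{Ber} R.J. Berman, Determinantal point processes and fermions on complex manifolds: bulk universality, arXiv:0811.3341.
\bibitem{BK} P.M. Bleher and A.B.J. Kuijlaars, Large $n$ limit of Gaussian random matrices with external source, part I, Comm. Math. Phys. 252 (2004).
\bibitem{BW} R.P. Boas and D.V. Widder, Functions with positive differences, Duke Math. J. 7 (1940).
\bibitem{Bor} A. Borodin, Biorthogonal ensembles, Nuclear Phys. B 536 (1999).
\bibitem{BEY} P. Bourgade, L. Erd\H{o}s and H.-T. Yau, Universality of general $\beta$-ensembles, Duke Math. J. 163 (2014).
\bibitem{CZ} T. Claeys and J. Zhang, Biorthogonal ensembles of derivative type, arXiv:2601.18427.
\bibitem{DK} E. Daems and A.B.J. Kuijlaars, Multiple orthogonal polynomials of mixed type and non-intersecting Brownian motions, J. Approx. Theory 146 (2007).
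\bibitem{DKV} E. Daems, A.B.J. Kuijlaars and W. Veys, Asymptotics of non-intersecting Brownian motions and a $4\times4$ Riemann-Hilbert problem, J. Approx. Theory 153 (2008).
\bibitem{DKMVZ} P. Deift, T. Kriecherbauer, K.T.-R. McLaughlin, S. Venakides and X. Zhou, Uniform asymptotics for polynomials orthogonal with respect to varying exponential weights and applications to universality questions in random matrix theory, Comm. Pure Appl. Math. 52 (1999).
\bibitem{DeK} S. Delvaux and A.B.J. Kuijlaars, A graph-based equilibrium problem for the limiting distribution of non-intersecting Brownian motions at low temperature, arXiv:0907.2310.
\bibitem{ELS} B. Eichinger, M. Luki\'c and B. Simanek, An approach to universality using Weyl $m$-functions, arXiv:2108.01629.
\bibitem{EN} A. Eremenko and D. Novikov, Oscillation of Fourier integrals with a spectral gap, J. Math. Pures Appl. 83 (2004).
\bibitem{FL} U. Fidalgo Prieto and G. L\'opez Lagomasino, Nikishin systems are perfect, Constr. Approx. 34 (2011).
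\bibitem{Har} A. Hardy, Average characteristic polynomials of determinantal point processes, arXiv:1211.6564.
\bibitem{H1} L. H\"ormander, Notions of Convexity, Birkh\"auser, 1994.
\bibitem{H2} L. H\"ormander, The Analysis of Linear Partial Differential Operators II, Springer, 1983.
\bibitem{Hu} J. Huang, Edge universality for nonintersecting Brownian bridges, arXiv:2011.01752.
\bibitem{Kar} S. Karlin, Total Positivity, Vol. I, Stanford University Press, 1968.
\bibitem{Kui} A.B.J. Kuijlaars, Multiple orthogonal polynomial ensembles, arXiv:0902.1058.
\bibitem{KM} A.B.J. Kuijlaars and E. Mi\~na-D\'iaz, Universality for conditional measures of the sine point process, J. Approx. Theory 243 (2019).
\bibitem{LL} E. Levin and D.S. Lubinsky, Universality limits in the bulk for varying measures, Adv. Math. 219 (2008).
\bibitem{Lu1} D.S. Lubinsky, A new approach to universality limits involving orthogonal polynomials, Ann. of Math. 170 (2009).
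\bibitem{Lu2} D.S. Lubinsky, Bulk universality holds in measure for compactly supported measures, J. Anal. Math. 116 (2012).
\bibitem{Man} M. Ma\~nas, Banded totally positive matrices and positive bidiagonal factorizations: existence, stability, and Toeplitz orthogonality, arXiv:2610.08568.
\bibitem{MM} P. Mattila and M.S. Melnikov, Existence and weak-type inequalities for Cauchy integrals of general measures on rectifiable curves and sets, Proc. Amer. Math. Soc. 120 (1994).
\bibitem{NS} E.M. Nikishin and V.N. Sorokin, Rational Approximations and Orthogonality, Amer. Math. Soc., 1991.
\bibitem{PS} L. Pastur and M. Shcherbina, Universality of the local eigenvalue statistics for a class of unitary invariant random matrix ensembles, J. Stat. Phys. 86 (1997).
\bibitem{PW} G. P\'olya and N. Wiener, On the oscillation of the derivatives of a periodic function, Trans. Amer. Math. Soc. 52 (1942).
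\bibitem{Sch} A.C. Schaeffer, On the oscillation of differential transforms III, Trans. Amer. Math. Soc. 54 (1943).
\bibitem{SVA} G. \'Swiderski and W. Van Assche, Christoffel functions for multiple orthogonal polynomials, arXiv:2203.14837.
\end{thebibliography}
\end{document}
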